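# The Provable Cutting-Planes of a Finite System of Linear Disjunctions

Claude

*Autonomous unpublished manuscript*

### Abstract

We determine the inequalities that can be obtained by finitely many disjunctive cuts from a system

$$Ax\ge b,\qquad \bigvee_{p=1}^{t(h)}\ \big(A^{h,p}x\ge b^{h,p}\big)\quad (h=1,\dots,t)$$

with integer data of binary length $L$. Balas and Jeroslow showed that every valid inequality is obtained if the system is bounded and facial. Assuming neither property, we prove that the provable inequalities form a finite union of relatively open rational polyhedral cones, computable in time $2^{L^{O(1)}}$. A provable inequality with integer coefficients of absolute value at most $H$ has rank at most $2^{2^{L^{O(1)}}}H$. The rank bound is sharp up to the exponent of $L$, and provability is EXPTIME-complete.

For bounded feasible systems, repeated sequential convexification is within distance $O(1/k)$ of the convex hull after $k$ steps, and deciding whether it ever reaches the hull is EXPTIME-complete. If convex quadratic inequalities are allowed in the terms, this last question is undecidable, already in one fixed dimension.

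#### Key Words:

1. Cutting-planes
2. Disjunctive programming
3. Sequential convexification
4. Decidability

---

Jeroslow [12] presented disjunctive cuts as a system of formal deduction. Building on Balas [2] and Blair [8], he proved it complete for bounded facial constraints, which include bounded complementarity problems and zero-one programs. Without these hypotheses a valid inequality may have no proof. This leaves the question of which inequalities do have one, that is, of what a pure cutting-plane method can establish.

We answer the question for every finite system of rational linear disjunctions, for proofs in the given variables. The main result (Theorem 8) describes the set of all provable inequalities, computes it, and bounds the depth of their proofs. Theorems 10 and 12 give matching lower bounds, and Theorem 13 shows that decidability is lost with convex quadratic terms. The proof uses the facial argument of [2], [12] locally, at each vertex of a zonotope, to carry out infinitely many cuts in one step. We take [15] and [16] as general references for convex sets and polyhedra.

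## Section 1. Motivation and Preliminary Results

Let $x\in\mathbb R^r$ and $n=r+1$. The affine functions of $x$ form a space $V\cong\mathbb R^n$, and we identify $y\in V$ with the inequality $y(x)\ge0$. Cones are convex and contain $0$, but need not be closed. We write $\operatorname{ri}$ for relative interior and $\operatorname{cl}$ for closure.

The constraints are

$$Ax\ge b,\tag{1}$$

$$A^{h,1}x\ge b^{h,1}\ \text{ or }\ \dots\ \text{ or }\ A^{h,t(h)}x\ge b^{h,t(h)}\qquad(h=1,\dots,t),\tag{2}$$

with integer data of total length $L$. Let $P$ be the polyhedron (1), let $D_{hp}$ be the polyhedron of the *term* $(h,p)$, and put $D_h=\bigcup_pD_{hp}$ and $S=P\cap\bigcap_hD_h$. The system is *facial* if each $P\cap D_{hp}$ is a face of $P$.

Let $B_0\subseteq V$ be the cone generated by the rows of (1) and the constant function $1$. These generators are the *axioms*. Let $B_{hp}$ be the cone generated by the rows of the term $(h,p)$. The rules of deduction are:

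**(LC)** From finitely many inequalities, deduce any non-negative combination.

**(DC)$_h$** From $y_1,\dots,y_{t(h)}$ deduce $y$, provided $y-y_p\in B_{hp}$ for every $p$.

The second rule is the usual disjunctive cut. When each term sets some variables to zero, it is the rule (CMC)$_h$ of [12]. A *proof* is a finite derivation tree whose leaves are axioms. Its *rank* is the largest number of (DC) steps on a branch, and $\operatorname{rank}(y)$ is the least rank of a proof of $y$. We write $\Pi$ for the cone of provable inequalities. Those of rank at most $k$ also form a cone.

For compact $P$, the geometric form of these rules is repeated sequential convexification:

$$K_0=P,\qquad K_{k+1}=\operatorname{conv}(K_k\cap D_h),\quad h\equiv k+1 \pmod t.\tag{3}$$

**Theorem 1** (Balas [2], Jeroslow [12]): *If $P$ is a non-empty polytope and the system is facial, then $K_t=\operatorname{conv}S$, and every inequality valid for $S$ has rank at most $t$.*

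The following facts about the general case are standard; compare [1], [14].

**Lemma 2:** *Let $P$ be a non-empty polytope.*

1) *$\bigcap_kK_k=\operatorname{conv}S$. This holds for arbitrary closed sets $D_h$.*
2) *An inequality is provable if and only if it is valid for some $K_k$. If it has rank at most $k$, it is valid for $K_{tk}$.*

**Proof:** 1) Put $K=\bigcap_k K_k\supseteq\operatorname{conv}S$, and fix $h$. A point of $K$ is a convex combination of $n$ points of $K_k\cap D_h$ for arbitrarily large $k$. By compactness it is a convex combination of points of $K\cap D_h$. So the extreme points of $K$ lie in every $D_h$, and hence in $S$.

2) Let $X$ be the cone of inequalities valid for $K_k$; for $k=0$ it is $B_0$. By the Farkas Lemma, those valid for $K_k\cap D_{hp}$ form $X+B_{hp}$. This includes the case of an empty intersection, for then $-1\in X+B_{hp}$, while every $y$ plus a large constant lies in $X$. Thus (DC)$_h$ deduces from $X$ exactly the inequalities valid for $K_{k+1}$. Both statements follow by induction. Q.E.D.

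The limit in 1) need not be reached. Take $P=\operatorname{conv}\{(0,0),(\frac32,1),(2,2),(1,\frac32)\}$ and the disjunctions "$x_j\le i$ or $x_j\ge i+1$" for $j=1,2$ and $i=0,1$. The valid inequality $x_1\le x_2$ has no proof [4, Theorem 2.4], although $x_1\le x_2+\epsilon$ has one for each $\epsilon>0$. So $\Pi$ need not be closed, and the difficulty lies on its boundary.

Balas, Tama and Tind [3] characterize when a single pass through the disjunctions suffices. Owen and Mehrotra [14] and Averkov [1] study the limit of repeated passes. The closest results on finite rank concern mixed-integer sets. Following Dey and Louveaux [11] and Basu, Cornuéjols and Margot [5], Del Pia [10] characterized the inequalities of finite rank for families of lattice-free disjunctions that contain all splits. Such families are infinite, and their lattice structure has no counterpart in (2). Proofs of exponential length are shown to be necessary in [4, Theorem 2.9], while Bhardwaj and Narayanan [7] obtain polynomial split proofs for pure integer programs of fixed dimension.

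A finiteness theorem of the same type as ours is proved in [6], for least solutions of recursive inclusions between convex sets. The operations allowed there do not include intersection, on which (DC)$_h$ rests.

We shall work with the faces of cones that are not closed. A *face* of a cone $X$ is a subcone $\Phi$ such that $v,v'\in X$ and $v+v'\in\Phi$ imply $v,v'\in\Phi$. We use the following facts [15, Sections 6 and 18].

- The relative interiors of the faces partition $X$, and each relatively open convex subset of $X$ lies in one of them.
- A relatively open convex subset of $X$ that meets a face lies in that face.
- Intersections of faces are faces, and the smallest face is $X\cap(-X)$.

If $\Phi$ has span $W$, then $\Phi=X\cap W$. Also,

$$X+\operatorname{ri}\Phi=\bigcup_{\Psi\supseteq\Phi}\operatorname{ri}\Psi,\qquad X+W=\bigcup_{\Psi\supseteq\Phi}(\operatorname{ri}\Psi+W),\tag{4}$$

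where $\Psi$ runs over faces. Indeed, let $\phi\in\operatorname{ri}\Phi$. A face that contains $v+\phi$, with $v\in X$, contains $\Phi$. Conversely, if $v\in\operatorname{ri}\Psi$ and $\Psi\supseteq\Phi$, then $v-\epsilon\phi\in\Psi$ for small $\epsilon>0$. This gives the first equation, and adding $W$ gives the second.

A *cell* is the set of all combinations, with strictly positive coefficients, of finitely many integer vectors, called its *generators*. Thus the cells are the relative interiors of rational polyhedral cones. A cone is *cellular* if it is a finite sum $\sum_i(R_i\cup\{0\})$ with each $R_i$ a cell.

**Lemma 3:** *Let $X$ be cellular, with $q$ distinct generators in all. Each face $\Phi$ is the sum of those $R_i\cup\{0\}$ that it contains. Hence $\operatorname{cl}\Phi$ is polyhedral, and there are at most $(q+1)^n$ faces. Each maximal proper face of $\Phi$ is the intersection of $\Phi$ with a facet of $\operatorname{cl}\Phi$.*

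**Proof:** The summands of an element of $\Phi$ lie in $\Phi$, and a cell $R_i$ that meets $\Phi$ lies in it. A face is determined by its span, and so by at most $n$ generators. A proper face of $\Phi$ is a convex subset of the relative boundary of $\operatorname{cl}\Phi$, so it lies in a facet. The intersection of $\Phi$ with that facet is itself a proper face. Q.E.D.

Call $X$ *grounded* if $B_0\subseteq X$ and every element of $X$ has a proof all of whose lines lie in $X$. Both $B_0$ and $\Pi$ are grounded.

Let $\Phi$ be a face of $X$ with span $W$. The term $(h,p)$ is *inner* to $\Phi$ if

$$v\in X,\quad\beta\in B_{hp},\quad v+\beta\in W\quad\Longrightarrow\quad v\in W,\tag{5}$$

and is *outer* otherwise. Condition (5) is equivalent to $(X+W)\cap(-B_{hp})\subseteq W$. To picture it, let $X$ consist of the inequalities valid for a polytope, and $\Phi$ of those tight on a non-empty face $F$. A term that meets $\operatorname{ri}F$ is then inner.

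A *selection* $\tau=(p_1,\dots,p_t)$ picks one term from each disjunction. It is inner to $\Phi$ if all of its terms are. For a subspace $U$ put

$$B(\tau,U)=(B_0\cap U)+\sum_{h=1}^t(B_{h,p_h}\cap U),$$

and define

$$\widehat\Phi=W\cap\bigcap\big\{B(\tau,\operatorname{span}\Psi)\ :\ \Psi\supseteq\Phi\text{ a face},\ \tau\text{ inner to }\Psi\big\}.\tag{6}$$

Clearly $\widehat\Phi\subseteq\widehat\Psi$ when $\Phi\subseteq\Psi$. We shall show that (6) is the closure of $\Phi$ when $X=\Pi$.

**Lemma 4:** *Let $\Phi$ be a face of a grounded cellular cone $X$.*

1) *$\Phi\subseteq\widehat\Phi$.*
2) *$\widehat\Phi$ is polyhedral with at most $f$ facets, where $f=2^{L^{O(1)}}$ does not depend on $X$ or $\Phi$.*

**Proof:** 1) Let $\tau$ be inner to a face $\Psi$ with span $U$. We show that each $y\in\Psi$ lies in $B(\tau,U)$, by induction on a proof of $y$ within $X$. An axiom in $\Psi$ lies in $B_0\cap U$. In an (LC) step, the premises with positive multipliers lie in $\Psi$. In a (DC)$_h$ step we have $y=y_p+\beta$ for $p=p_h$, and (5) gives $y_p\in\Psi$ and $\beta\in B_{hp}\cap U$.

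2) Every selection $\tau$ is inner to $X$. By (5), if it is inner to two faces then it is inner to their intersection. So there is a smallest face $\Psi_\tau\supseteq\Phi$ to which $\tau$ is inner. Since $B(\tau,U)$ increases with $U$, only $\Psi_\tau$ is needed in (6).

A cone in $\mathbb R^n$ with $q$ generators is defined by $(q+n)^{O(n)}$ inequalities, and conversely. Hence $B(\tau,U)$ is defined by $L^{O(n^3)}$ inequalities, whatever $U$ is. There are at most $2^L$ selections. Q.E.D.

The next lemma is our source of proofs. The rule (DC)$_h$ is unchanged if one vector is added to all its premises and to its conclusion. So if one pass through the disjunctions translates a certain polytope of inequalities, further passes continue the translation. At each vertex of this polytope we tilt inequalities about faces, as in the facial case [2], [12].

**Lemma 5:** *Let a finite set $G$ span the subspace $W$, and put $Z=\sum_{g\in G}[-g,g]$. Let $E_0$ and $E_{hp}$ ($1\le h\le t$, $p\in I_h$) be finitely many cones, each generated by a subset of $G$. Suppose that $y\in W$ and*

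$$y\in E_0+\sum_{h}E_{h,p_h}\quad\text{for every choice of }p_h\in I_h.\tag{7}$$

*Then there is $\epsilon\in(0,1]$ such that, for every $v\in W$, each element of $v+\epsilon y+Z$ has a derivation of rank at most $t$ from elements of $v+Z$ and of $E_0$. The derivation uses (LC) and the rules (DC)$_h$ formed with the cones $E_{hp}$, $p\in I_h$. All its conclusions lie in $v+\epsilon y+Z$.*

*If $y$ and the elements of $G$ are integer vectors with entries at most $H\ge2$ in absolute value, one may take $1/\epsilon\le(t|G|H)^{n^{O(1)}}$.*

**Proof:** If some $I_h$ is empty, the corresponding rule has no premises and the claim is trivial. Assume otherwise.

Fix signs $\sigma_g=\pm1$ and put $z=-\sum_g\sigma_gg$. Then

$$Z=z+\sum_{g\in G}[0,2\sigma_gg].\tag{8}$$

The cone $\Xi=\{\xi\in W:\ \sigma_g\,\xi\cdot g\ge0\text{ for all }g\in G\}$ is pointed, because $G$ spans $W$.

Let $c_{hp}$ be the sum of $-g$ over those generators $g$ of $E_{hp}$ that have $\sigma_g=-1$. Then $-c_{hp}\in E_{hp}$, and $\xi\cdot c_{hp}\ge0$ for $\xi\in\Xi$. If $\xi\in\Xi$ and $\xi\cdot c_{hp}=0$, then $\xi$ is non-negative on $E_{hp}$. Define $c_0$ from $E_0$ in the same way, and for a choice $\tau=(p_h)$ put $c_\tau=c_0+\sum_hc_{h,p_h}$.

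By (7), each extreme ray $\xi$ of $\Xi$ has either $\xi\cdot c_\tau>0$ or $\xi\cdot y\ge0$. For large $\lambda$, therefore, $y+\lambda c_\tau$ is non-negative on $\Xi$, and so is a non-negative combination of the vectors $\sigma_gg$. By (8) we may choose $\lambda$, and then $\epsilon$, so that for all signs and all $\tau$,

$$z+\epsilon(y+\lambda c_\tau)\in Z\qquad\text{and}\qquad\epsilon\lambda t\le2.$$

For $0\le j\le t$ put

$$\ell_j(p_{j+1},\dots,p_t)=v+\epsilon y+z+\epsilon\lambda\sum_{h>j}c_{h,p_h}.$$

By (8), these vectors lie in $v+\epsilon y+Z$. Each $\ell_0$ is the sum of $v+z+\epsilon(y+\lambda c_\tau)\in v+Z$ and $-\epsilon\lambda c_0\in E_0$. For $j\ge1$ and $p\in I_j$,

$$\ell_j(p_{j+1},\dots,p_t)-\ell_{j-1}(p,p_{j+1},\dots,p_t)=-\epsilon\lambda c_{jp}\in E_{jp},$$

so $\ell_j$ follows by (DC)$_j$. We reach $\ell_t=v+\epsilon y+z$. As the signs vary, the points $z$ include all vertices of $Z$, and (LC) completes the derivation.

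With integer data, Cramer's rule gives integer vectors $\xi$ on the extreme rays with entries at most $H^{n^{O(1)}}$. Then $\lambda=1+\max_\xi|\xi\cdot y|$ suffices. Carathéodory's theorem and Cramer's rule bound the coefficients needed to express $y+\lambda c_\tau$, which gives the bound on $1/\epsilon$. Q.E.D.

For a face $\Phi$ of $X$ with span $W$, and a term $(h,p)$, consider the cone of pairs $(v,\beta)\in X\times B_{hp}$ with $v+\beta\in W$. Let $\Psi_{hp}$ and $B'_{hp}$ be the smallest faces of $X$ and of $B_{hp}$ that contain its two projections. Then $\Psi_{hp}\supseteq\Phi$, with equality exactly when the term is inner. A relative interior point of the cone of pairs supplies

$$v_{hp}\in\operatorname{ri}\Psi_{hp},\qquad\beta_{hp}\in\operatorname{ri}B'_{hp},\qquad w_{hp}:=v_{hp}+\beta_{hp}\in W.\tag{9}$$

**Lemma 6:** *Let $\Phi$ be a face of a grounded cellular cone $X$, and suppose that $\operatorname{cl}\Psi=\widehat\Psi$ for every face $\Psi\supsetneq\Phi$. Put $R=\operatorname{ri}\widehat\Phi$. Then $X+(R\cup\{0\})$ is grounded.*

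**Proof:** Let $W=\operatorname{span}\Phi$. By Lemma 4, $R$ is open in $W$ and contains $\operatorname{ri}\Phi$. Let $I_h$ index the inner terms of the $h$-th disjunction, and put $E_0=B_0\cap W$ and $E_{hp}=B_{hp}\cap W$. Choose $G$ and $Z$ as in Lemma 5. By scaling up a point of $\operatorname{ri}\Phi$, choose $e$ so that $\operatorname{ri}\Phi$ contains $e+Z$ and each set $e+Z-w_{hp}$.

Let $y\in\widehat\Phi$. Taking $\Psi=\Phi$ in (6) gives (7). For $\mu\ge0$ and $z\in Z$, the vector $e+\mu y+z$ lies in $R$. For each outer term it can be written

$$e+\mu y+z=(v_{hp}+\mu y)+(e+z-w_{hp})+\beta_{hp}.$$

The first bracket lies in $\operatorname{ri}\Psi_{hp}$, since $y\in\widehat\Psi_{hp}=\operatorname{cl}\Psi_{hp}$. The second lies in $\Phi$. Thus, for any conclusion in $e+\mu y+Z$, the premises that (DC)$_h$ requires for the outer terms are available in $X$.

Lemma 5 supplies the premises for the inner terms. Applying it with $v=e,\ e+\epsilon y,\ e+2\epsilon y,\dots$, we prove each element of $e+k\epsilon y+Z$ using only lines in $X\cup R$. By (LC) we obtain $e+\mu y$ for all $\mu\ge0$, and

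$$\operatorname{rank}(e+\mu y)\le t\lceil\mu/\epsilon\rceil+\max_v\operatorname{rank}(v).\tag{10}$$

Here $v$ runs over $e+Z$ and, for the outer terms, over $e+Z-w_{hp}$ and the vectors $v_{hp}+\mu'y$ with $0\le\mu'\le\mu+1$.

As $R$ is open in $W$, each of its elements is a positive multiple of some $e+y$ with $y\in\widehat\Phi$. The lemma follows. Q.E.D.

Lemma 6 fills out a face within its span. It remains to find the right spans. Call a face with span $W$ *stable* if

$$\bigcap_p\,(X+W+B_{hp})=X+W\qquad\text{for }h=1,\dots,t.\tag{11}$$

Say that a polyhedral cone, or a subspace, has *size at most $s$* if it is generated by integer vectors whose entries have at most $s$ bits. Sums do not increase size. By Cramer's rule [16, Section 10.2], there is $\kappa=n^{O(1)}$ with two properties:

- An intersection of cones of size at most $s$ has size at most $\kappa s$.
- A non-empty Boolean combination of the relative interiors of such cones contains an integer vector with entries of at most $\kappa s$ bits.

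**Lemma 7:** *Let $\Phi$ be a stable face of a grounded cellular cone. If the spans of all faces $\Psi\supsetneq\Phi$ have size at most $s$, where $s\ge L$, then $W=\operatorname{span}\Phi$ has size at most $\kappa^ns$.*

**Proof:** By (9), the cone $\Psi_{hp}+B'_{hp}+W$ has $0$ in its relative interior. It is therefore the subspace $\operatorname{span}\Psi_{hp}+\operatorname{span}B'_{hp}$. Since $\Phi$ is a face, $W$ is the largest subspace contained in $X+W$. So (11) gives

$$\bigcap_p\big(\operatorname{span}\Psi_{hp}+\operatorname{span}B'_{hp}\big)\subseteq W.\tag{12}$$

Let $V_0$ be the span of the axioms that lie in $\Phi$, and put

$$V_{i+1}=V_i+\sum_h\bigcap_p\big(V_i^{hp}+\operatorname{span}B'_{hp}\big).$$

Here $V_i^{hp}$ is $V_i$ for an inner term and $\operatorname{span}\Psi_{hp}$ for an outer term. By (12), each $V_i\subseteq W$. The sequence is constant from $i=n$ on, and $V_i$ has size at most $\kappa^is$.

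It suffices to show that $\Phi\subseteq V_n$, and we use induction on proofs within $X$. Axioms and (LC) steps are immediate. If $y\in\Phi$ is deduced by (DC)$_h$, then $y_p\in\Psi_{hp}$ and $y-y_p\in B'_{hp}$ for all $p$. For the inner terms $y_p\in\Phi$, so $y_p\in V_n$ by induction. Hence $y\in V_{n+1}=V_n$. Q.E.D.

## Section 2. The Main Result

**Theorem 8:** *Let (1), (2) be any system with integer data of length $L$, not necessarily bounded or facial.*

1) *$\Pi$ has at most $2^{L^{O(1)}}$ faces, and $\operatorname{cl}\Phi=\widehat\Phi$ for each face $\Phi$. Each $\widehat\Phi$ is a rational polyhedral cone, and $\Pi$ is the disjoint union of the cells $\operatorname{ri}\widehat\Phi$.*
2) *These cells can be computed in time $2^{L^{O(1)}}$.*
3) *If $y\in\Pi$ has integer coefficients of absolute value at most $H$, then $\operatorname{rank}(y)\le2^{2^{L^{O(1)}}}H$.*

**Proof:** Call a face $\Phi$ *finished* if it is stable and $\operatorname{cl}\Phi=\widehat\Phi$. To *adjoin* a cell $R$ is to replace $X$ by $X+(R\cup\{0\})$.

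Start with $X=B_0$, written as a sum of rays. While $X$ has an unfinished face, choose one of largest dimension, say $\Phi$ with span $W$, and do one of the following.

**(a)** If $\Phi$ is not stable, choose $h$ and an integer vector

$$y\in\bigcap_p(X+\operatorname{ri}\Phi+B_{hp}),\qquad y\notin X+W.\tag{13}$$

Adjoin the cell $\{\lambda y+\phi:\lambda>0,\ \phi\in\operatorname{ri}\Phi\}$.

**(b)** If $\Phi$ is stable, adjoin the cell $\operatorname{ri}\widehat\Phi$.

To solve (13), take a vector that violates (11) and add a large multiple of a point of $\operatorname{ri}\Phi$. The solution set is defined by homogeneous rational conditions, so it contains an integer vector.

Each element of the cell in (a) follows from elements of $X$ by one (DC)$_h$ step. By this observation and Lemma 6, $X$ remains grounded and cellular.

Suppose the procedure stops. The smallest face of $X$ is a subspace $W$ with $X+W=X$. Its stability says that $X$ is closed under every (DC)$_h$, so $X\supseteq\Pi$. Since $X$ is grounded, $X=\Pi$. We now bound, in turn, the number of steps, the size of the cells, and the ranks.

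*The number of steps.* Let $d(X)$ be the largest dimension of an unfinished face, or $-1$ if there is none. For $j\ge d(X)$, let $m_j(X)$ count the faces of dimension $j$, with the finished ones counted twice. For $j<d(X)$ put $m_j(X)=0$.

A face of dimension at least $d(X)$ is reached from $X$ by passing at most $n$ times from a finished face to one of its maximal proper faces. By Lemmas 3 and 4, there are at most $M=(f+1)^n$ such faces. So $m_j(X)\le2M$.

We claim that each step, from $X$ to $X'$, increases $(m_n,\dots,m_0)$ lexicographically. Let $d=d(X)$. Let $j$ be the largest dimension in which the faces of $X$ and of $X'$ do not have the same relative interiors. The new cell is not contained in $X$, and it lies in the relative interior of a face of $X'$. Hence $j\ge d+1$ in case (a), and $j\ge d$ in case (b).

Let $\Psi$ be a face of $X$ of dimension at least $j$, with span $U$. Let $\Psi'$ be the face of $X'$ whose relative interior contains $\operatorname{ri}\Psi$. If $\dim\Psi'>j$, then $\operatorname{ri}\Psi'$ is the relative interior of a face of $X$, necessarily $\Psi$. Otherwise $\dim\Psi'=\dim\Psi=j$. In both cases $\Psi'$ has span $U$, so the map $\Psi\mapsto\Psi'$ is one-to-one.

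The faces properly containing $\Psi$, or $\Psi'$, are those whose spans properly contain $U$. They have dimension greater than $j$, so their relative interiors are the same in $X$ and in $X'$. By (4), $X+U=X'+U$, and the same holds for the span of each larger face. These sums determine stability and the inner terms. Thus $\widehat{\Psi'}=\widehat\Psi$, and $\Psi'$ is stable if $\Psi$ is. If $\Psi$ is finished, then

$$\Psi\subseteq\Psi'\subseteq\widehat{\Psi'}=\operatorname{cl}\Psi,$$

so $\Psi'$ is finished and has the same relative interior as $\Psi$.

It follows that $d(X')\le j$, and that $m_i$ is unchanged for $i>j$. If $j>d$, all $j$-dimensional faces of $X$ are finished and keep their relative interiors, so $X'$ has an additional face of dimension $j$. If $j=d$, we are in case (b), and $\Phi'\supseteq\operatorname{ri}\widehat\Phi$ is finished while $\Phi$ was not. Either way $m_j$ increases.

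The procedure therefore stops within $(2M+1)^{n+1}=2^{L^{O(1)}}$ steps, and the final cone has at most $M$ faces. This proves 1).

*The size of the cells.* If a face and all faces containing it are stable, then by Lemma 7 its span has size at most $\kappa^{n(n+1)}L$. Its cone (6) then has size at most $s_0=\kappa^{n(n+1)+2}L$. This bounds the cell adjoined in (b). At every step it also bounds $\operatorname{cl}\Psi=\widehat\Psi$ for the faces $\Psi\supsetneq\Phi$.

We can choose $y$ in (a) so that each cell of dimension $i$ has generators with entries of at most $\kappa^is_0$ bits. Suppose this is so up to a given step, and let $d=\dim\Phi$. By Lemma 3, $\operatorname{cl}\Phi$ has size at most $\kappa^ds_0$. Each set $\operatorname{ri}\Psi+B_{hp}$ is the union of the sets $\operatorname{ri}(\operatorname{cl}\Psi+B')$ over the faces $B'$ of $B_{hp}$. So by (4), the set (13) is a Boolean combination of relative interiors of cones of size at most $\kappa^ds_0$. It contains a vector $y$ with entries of at most $\kappa^{d+1}s_0$ bits, and the new cell has dimension $d+1$.

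Thus all generators have $2^{L^{O(1)}}$ bits. Step (a) introduces one new generator, and step (b) needs only $2^{L^{O(1)}}$ of them by Lemma 4. At every step, then, Lemma 3 lists the faces of $X$ in exponential time.

Each set that the procedure examines is a Boolean combination of $2^{L^{O(1)}}$ half-spaces with coefficients of $2^{L^{O(1)}}$ bits. An arrangement of $q$ hyperplanes in $\mathbb R^n$ has $(q+1)^{O(n)}$ faces, and these can be listed by linear programming. All tests and choices therefore take time $2^{L^{O(1)}}$. This proves 2).

*The ranks.* Call a number *moderate* if its absolute value is at most $2^{2^{L^{O(1)}}}$, and a vector moderate if its entries are. The implied constants below are absolute and do not depend on the step. All generators are moderate.

Say that $X$ has *cost* $C\ge1$ if the following holds for each of its cells, with generators $g_i$, and for each $\nu\ge1$:

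$$\operatorname{rank}\Big(\sum_i\lambda_ig_i\Big)\le C\nu\qquad\text{whenever }1\le\lambda_i\le\nu\text{ for all }i.$$

The initial cone has cost $1$. If $X$ has cost $C$, we claim that there is a moderate $\Gamma$ such that

$$\operatorname{rank}(v+v')\le C\,\Gamma\,(1+\|v\|+\|v'\|)\tag{14}$$

for every face $\Psi$, every integer $v\in\operatorname{ri}\Psi$, and every $v'\in\operatorname{cl}\Psi$.

To see this, let $\bar g$ be the sum of the generators of all the cells in $\Psi$, with repetitions. The facets of $\operatorname{cl}\Psi$ have moderate integer normals, each with value at least $1$ at $v$. So $\Gamma_1v-\bar g\in\operatorname{cl}\Psi$ for a moderate $\Gamma_1\ge1$. By Carathéodory's theorem and Cramer's rule, $\Gamma_1(v+v')-\bar g$ is a non-negative combination of generators, with coefficients at most a moderate multiple of $1+\|v\|+\|v'\|$. Adding $\bar g$ makes all coefficients at least $1$ in every cell of $\Psi$, and (14) follows.

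Consider a step (a). The premises from which $y$ is deduced can be taken with moderate numerators and denominators. By (14), $\operatorname{rank}(y)$ is at most a moderate multiple of $C$. The other generators $g_i$ of the new cell are those of $\Phi$, and (14) applies with $v=\sum g_i$ and $v'=\sum(\lambda_i-1)g_i$. So the cost grows by a moderate factor.

Consider a step (b). In the proof of Lemma 6, we can take $G$ to consist of exponentially many moderate integer vectors, and take $v_{hp}$, $\beta_{hp}$ and $e$ to be moderate integer vectors. If $y\in\widehat\Phi$ is a moderate integer vector, then $1/\epsilon$ is moderate by Lemma 5. Apply (14) to the vertices of $e+Z$ and of $e+Z-w_{hp}$, and to $v_{hp}+\mu'y$. Then (10) gives

$$\operatorname{rank}(e+\mu y)\le C\,\Gamma_2\,(1+\mu)\tag{15}$$

with $\Gamma_2$ moderate. Let $g_1,\dots,g_q$ be the generators of the new cell. For a moderate positive integer $a$, the vector $y_0=a\sum g_i-e$ lies in $\widehat\Phi$. Now

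$$a(q+1)\sum_i\lambda_ig_i=\big(e+(q+1)y_0\big)+\sum_i\big(e+a(q+1)(\lambda_i-1)g_i\big),$$

and (15) applies to each summand. Again the cost grows by a moderate factor.

A product of $2^{L^{O(1)}}$ such factors is moderate. So $\Pi$ has moderate cost, and (14) with $v'=0$ proves 3). Q.E.D.

**Remark 1:** For fixed $n$, the procedure runs in polynomial time. Fix a face $\Psi$ with span $U$. Within $U$, the intersection of the cones $B(\tau,U)$ over the inner selections is dual to the following set: the vectors $\xi$ that are non-negative on $B_0\cap U$ and, for each $h$, on $B_{hp}\cap U$ for some inner term. This set is a union of faces of an arrangement of polynomially many hyperplanes. So the intersection is described by a polynomial number $q$ of inequalities, found without listing selections.

Let $N_j$ count the faces of dimension at least $j$. Then $N_j\le1+qN_{j+1}^2$ for $j\ge d(X)$, so $M$ may be replaced by a polynomial. Finally, $s_0=O(L)$.

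**Remark 2:** For unbounded $P$ one takes closed convex hulls in (3). That sequence can be stronger than the rules, since it discards a term that misses $K_k$; this is the failure of "exactness" discussed in [12]. Theorem 8 still yields the inequalities valid for some $K_k$. Compute $\Pi$, delete a term with $-1\in\Pi+B_{hp}$, and repeat.

At each stage, every element of $\Pi$ is valid for some $K_k$, so every deleted term eventually misses $K_k$. If a disjunction loses all its terms, some $K_k$ is empty. Otherwise, at the last stage, the Farkas Lemma and induction on $k$ show that the remaining terms meet $K_k$ and that all inequalities valid for $K_k$ lie in $\Pi$.

**Corollary 9:** *Let $P$ be a non-empty polytope.*

1) *One can decide in time $2^{L^{O(1)}}$ whether $K_k=\operatorname{conv}S$ for some $k$. If so, this occurs for some $k\le2^{2^{L^{O(1)}}}$.*
2) *If $S\ne\emptyset$, the Hausdorff distance from $K_k$ to $\operatorname{conv}S$ is $O(1/k)$, with a constant depending on the system.*

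**Proof:** $S$ is a union of at most $2^L$ polytopes. So one can compute in exponential time a description of $\operatorname{conv}S$ by integer inequalities, each of length $L^{O(1)}$. By Lemma 2, the hull is reached exactly when all of these lie in $\Pi$. Theorem 8 now gives 1).

Let $y$ be one of these inequalities and $m$ a positive integer. Then $my+1$ is positive on $\operatorname{conv}S$, so it lies in $\Pi$ by Lemma 2 and compactness. By Theorem 8 its rank is $O(m)$. Hence $y\ge-O(1/k)$ on $K_k$, and 2) follows from Hoffman's error bound for linear inequalities. Q.E.D.

We turn to lower bounds. The first shows that both factors in Theorem 8(3) are needed.

**Theorem 10:** *For each $m\ge1$ there is a system with bounded $P$, with $O(m)$ variables and rows, two terms in each disjunction, and coefficients in $\{0,\pm1,\pm2\}$, that has the following property. For every integer $H\ge1$, some provable inequality with integer coefficients of absolute value at most $H$ has rank at least $\frac12\,2^{2^m}H$.*

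**Proof:** The variables are $a_0,c_0,s,u$, and $a_i,b_i,c_i$ for $1\le i\le m$. The polytope $P$ confines each variable to $[-1,1]$ and requires

$$c_0=2a_0,\qquad a_m\ge0,\qquad u+|s|\le c_m.$$

For $1\le i\le m$ and $j=0,1$, the disjunctions are

$$\begin{aligned}(a_i,b_i)=(a_{i-1},c_{i-1})\quad&\text{or}\quad a_i=b_i=0,\\ (b_i,c_i)=(a_{i-1},c_{i-1})\quad&\text{or}\quad b_i=c_i=0,\end{aligned}\tag{16}$$

$$s=ja_m\quad\text{or}\quad a_m=0.\tag{17}$$

Put $\lambda_i=2^{2^i}$ and $N=\lambda_m$. From $c_{i-1}=\lambda_{i-1}a_{i-1}$, the disjunctions (16) yield $b_i=\lambda_{i-1}a_i$ and $c_i=\lambda_{i-1}b_i=\lambda_ia_i$. So all these equations are provable, and so is $u+|s|\le Na_m$.

From $u+|s-ja_m|\le\alpha a_m$, the disjunction (17) with index $1-j$ yields

$$u+|s-(1-j)a_m|\le(\alpha-1)a_m.$$

By repetition, $u+Hc_m\le0$ is provable.

For the lower bound, let $U$ be the subspace defined by $c_0=2a_0$ and the equations just derived. It has coordinates $a_0,\dots,a_m,s,u$. Put

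$$T_\alpha=\{x\in U:\ a_m\ge0,\ u+|s|\le\alpha a_m\}.$$

We claim that for each disjunction, every $x\in T_{\alpha-2}$ is a sum of two points of $T_\alpha$, one in each term.

For (16), let $e\in U$ have $a_{i-1}=1$ and its other coordinates in $U$ zero. All multiples of $e$ lie in $T_\alpha$ and in the second term. For a suitable $\theta$, the point $x+\theta e$ lies in the first term, and $x=(x+\theta e)-\theta e$.

For (17), write $a=(a_0,\dots,a_m)$ and $s'=s-ja_m$. The required decomposition is

$$(a,s,u)=(a,\ ja_m,\ u+|s'|)+(0,\ s',\ -|s'|).$$

All terms are subspaces, and $0\in S$. Induction on proofs now shows that an inequality of rank at most $k$ which is tight at $0$ is valid for $T_{N-2k}$. This cone contains a point with $a_m=1$, $c_m=N$ and $u=N-2k$. Hence a proof of $u+Hc_m\le0$ has rank $k\ge(H+1)N/2$. Q.E.D.

The remaining two results come from one simulation. A *machine* consists of the following data.

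- A convex set $Q=\{x: g_i(x)\le0\text{ for all }i\}\subseteq[-1,1]^m$, given by finitely many convex functions $g_i$.
- A set of points of $Q$ called *configurations*. Each configuration $u$ has an affine function $\delta_u$ that is non-negative on $Q$ and vanishes there only at $u$.
- Finitely many *instructions*. Each has finitely many closed half-spaces, its *exits*, and finitely many affine *maps*, possibly none.

No configuration may lie on the boundary of an exit. An instruction *applies* to $u$ if $u$ lies in none of its exits. In that case we require, for each of its maps $\varphi$, that $\varphi(u)$ is a configuration and that

$$\delta_{\varphi(u)}\circ\varphi=\delta_u.\tag{18}$$

The *winning* configurations form the least set with this property: if an instruction applies to $u$, and all its maps take $u$ to winning configurations, then $u$ is winning. The other configurations are *losing*.

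Given a starting configuration $u_0$, take variables $(x,x',z,z')$ in the cube $P=[-2,2]^{2m+2}$, with the following disjunctions.

(i) $z=0$, or $z'=0$.

(ii) $z=z'$, or $z=-z'$.

(iii) $g_i(x),g_i(x')\le z$ for all $i$, or $g_i(x),g_i(x')\le-z$ for all $i$.

(iv) For each instruction: ($z=0$ and $x\in Q$), or $x'=\varphi(x)$ for one of its maps, or $x$ lies in one of its exits.

(v) ($z=0$ and $x'\in Q$), or $x=x'$.

(vi) $z=0$, or $x=u_0$.

The feasible set is the convex set $S=Q\times Q\times\{(0,0)\}$, whatever the instructions are.

**Lemma 11:** *If $u_0$ is winning, then $K_k=S$ for some $k$. If $u_0$ is losing, then $z\ge0$ is valid for no $K_k$.*

**Proof:** We show by induction that for each winning $u$,

$$|z|\le\delta_u(x)\quad\text{and}\quad|z|\le\delta_u(x')\qquad\text{on }K_k\text{ for large }k.\tag{19}$$

Take an instruction that applies to $u$, such that (19) is known for every $\varphi(u)$. We check the first inequality on each term of its disjunction (iv). It is clear on the first term. On $K_k\cap\{x'=\varphi(x)\}$ it follows from (18) and the inductive hypothesis. On the part of $S$ in an exit it holds strictly, so by Lemma 2(1) and compactness it holds on the part of $K_k$ in that exit for large $k$.

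Thus the first inequality holds after a further use of (iv). The second then holds on both terms of (v), which completes the induction.

If $u_0$ is winning, (19) and (vi) give $z=0$. Then (ii) gives $z'=0$, and (iii) gives $x,x'\in Q$.

Now let $u_0$ be losing. We show by induction on $k$ that $q=(u,u',0,0)$ is an interior point of $K_k$ for all losing $u,u'$. Taking $u=u'=u_0$ then proves the lemma.

Let $D$ be the next disjunction. Let $y$ be affine and non-negative on $K_k\cap D$, with $y(q)=0$. We must show that $y=0$. Note that if $y$ vanishes at an interior point of $K_k$, then it vanishes on every affine subspace through that point which is contained in $D$.

For (i) and (ii), $y$ therefore vanishes on two distinct hyperplanes. For (iii), $q$ is the midpoint of the points $(u,u',\pm\eta,0)$, which are interior to $K_k\cap D$ for small $\eta>0$. In these cases $y=0$.

For (iv), if the instruction does not apply to $u$, then $q$ is interior to $D$. If it applies, some $\varphi(u)$ is losing. The first term contains all points $(u,x',0,0)$, so $y$ vanishes on them and does not involve $x'$. In particular $y$ vanishes at $(u,\varphi(u),0,0)$, which is interior to $K_k$. So it vanishes on the affine subspace $x'=\varphi(x)$. As $y$ does not involve $x'$, we get $y=0$.

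For (v) and (vi), the first term shows in the same way that $y$ does not involve $x$. We finish using the interior points $(u',u',0,0)$ and $(u_0,u',0,0)$ respectively. Q.E.D.

**Theorem 12:** *For systems (1), (2) with $P$ a non-empty polytope, each of the following problems is EXPTIME-complete: whether a given rational inequality is provable, and whether $K_k=\operatorname{conv}S$ for some $k$. Hardness holds even when $P$ and $S$ are boxes, the inequality is valid for $S$, and each disjunction has at most five terms.*

**Proof:** Membership follows from Theorem 8 and Corollary 9. By [9], every language in EXPTIME is accepted by an alternating Turing machine in polynomial space. We may assume that it has at most two moves from each configuration, and never leaves its allotted tape.

Encode its configurations as zero-one vectors, with one coordinate for each pair (state, head position) and one for each pair (tape position, symbol). Let $Q$ be the unit cube, and let

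$$\delta_u(x)=\sum_{u_j=0}x_j+\sum_{u_j=1}(1-x_j).$$

For each state, head position and scanned symbol, we use instructions whose exits are $x_j\le\frac12$, for the two coordinates $j$ that record these data. A move complements a fixed set of coordinates, so it is an affine map satisfying (18).

An existential state has one instruction for each move. A universal state has one instruction containing all its moves. An accepting state has an instruction with no maps. Instructions that would leave the tape are omitted.

The initial configuration is winning exactly when the input is accepted. The system (i)–(vi) is linear and is constructed in polynomial time. Lemmas 2 and 11 complete the proof. Q.E.D.

**Theorem 13:** *Allow the terms in (2) to contain convex quadratic inequalities with rational coefficients. There is a fixed dimension in which no algorithm decides whether $K_k=\operatorname{conv}S$ for some $k$, even when $P$ is a cube.*

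**Proof:** Fix a two-counter machine whose halting problem is undecidable [13]. Encode its state by a unit vector in a unit cube, as above. Encode a counter with value $c$ by the point $(2^{-c},4^{-c})$ of the convex set $\{(s,w):s^2\le w\le1\}$. Let $Q$ be the product of the cube and two such sets. The state contributes to $\delta_u$ as before, and each counter contributes

$$4^cw-2^{c+1}s+1=4^c(w-s^2)+(2^cs-1)^2.$$

The counter is incremented by the map $(s,w)\mapsto(s/2,w/4)$ and decremented by its inverse. These maps satisfy (18). An instruction that requires $c=0$ has the further exit $s\le\frac34$, and one that requires $c>0$ has the further exit $s\ge\frac34$. The halting state has an instruction with no maps.

A configuration $u_0$ is winning exactly when the machine halts from it. By Lemma 11, this happens exactly when the sequence (3) for (i)–(vi) reaches $S$. Only the rational point $u_0$ in (vi) depends on the input. Q.E.D.
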